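# THE COLUMN-CIRCULAR APPROACH TO RANDOM VEHICLE ROUTING: OPTIMALITY AND SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The petal method for vehicle routing allows only groups of customers that are consecutive around the depot, which turns the choice of groups into a column-circular set-partitioning problem. We study what this restriction costs when $n$ unit-demand customers are drawn independently from a planar density with bounded support, and each group holds at most $r$ vehicle loads and is routed optimally. First we show that, if the density is invariant under rotations about the depot, a constant $r$ gives a solution within a factor $1+\varepsilon$ of the unrestricted optimum with high probability, whatever the capacity. This includes the difficult capacities of order $\sqrt n$. Then we prove a partial converse for bounded densities that are continuous and positive at the depot. If the angular marginal is continuous and not constant, and the capacity is a large enough multiple of $\sqrt n$, the method loses a constant factor that does not depend on $r$. Hence, for uniform customers in a convex region with an interior depot, the petal method is an approximation scheme exactly when the region is a disc centred at the depot.

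**Key words:** Vehicle routing, Set-partitioning, Petal method, Sweep method, Probabilistic analysis.

## 1- Introduction

A *route* is a closed path through the depot $O$, the origin of the plane, which serves at most $k$ customers. For a finite set $V$ of customers, $\mathrm{opt}(V)$ is the least total Euclidean length of routes serving $V$. Our $n$ customers are independent, with a density $f$ that vanishes outside the disc of radius $R$ about $O$. In polar coordinates $(\rho,\theta)$, the *angular density* is
$$p(\theta)=\int_0^\infty f(\rho,\theta)\,\rho\,d\rho .$$
The capacity $k$ may depend on $n$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

Order the customers cyclically by polar angle. An *$r$-petal* is a set $V$ of at most $rk$ consecutive customers, and its cost is $\mathrm{opt}(V)$. The incidence matrix of customers and $r$-petals has circularly consecutive ones in each column. We compare three values:

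- $\mathrm{OPT}$, the unrestricted optimum;
- $\mathrm{PET}_r$, the least cost of a partition of the customers into $r$-petals;
- $\mathrm{SWP}_r$, the cost of the *sweep* partition, which starts at some customer and forms successive petals of $rk$ customers, the last one possibly smaller.

Clearly $\mathrm{OPT}\le \mathrm{PET}_r\le \mathrm{SWP}_r$. We call the petal method an *approximation scheme for $f$* if, for each $\varepsilon>0$, some fixed $r$ gives $\mathrm{PET}_r\le(1+\varepsilon)\mathrm{OPT}$ w.h.p. for every sequence of capacities. Our main result is the following.

**Theorem 1:** *Let $f$ have bounded support and be invariant under rotations about $O$. For every $\varepsilon>0$ there is $r_0=r_0(f,\varepsilon)$ such that, for every fixed $r\ge r_0$ and every sequence of capacities, $\mathrm{SWP}_r\le(1+\varepsilon)\mathrm{OPT}$ w.h.p.*

When $k$ is of order $\sqrt n$, an optimal solution has about $\sqrt n$ routes, which are free to spiral and cross over the whole region. Theorem 1 says that asymptotically nothing is lost by confining them to sectors whose width is a constant multiple of the spacing between customers. Some symmetry is necessary for this.

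**Theorem 2:** *Let $f$ be bounded, have bounded support, and be continuous and positive at $O$. Suppose that $p$ is continuous and not constant. There are $c>0$ and $\kappa_0$, depending only on $f$, such that for every fixed $\kappa\ge\kappa_0$ and $r$, with $k=\lceil\kappa\sqrt n\rceil$,*
$$\mathrm{PET}_r\ge(1+c/\kappa^2)\,\mathrm{OPT}\quad\text{w.h.p.}$$

**Corollary 2.1:** *Let $f(\rho,\theta)=F(\rho/R_0(\theta))$, where $R_0$ is continuous and positive, and $F$ is bounded, has bounded support, and is continuous and positive at $0$. The petal method is an approximation scheme for $f$ if and only if $R_0$ is constant. In particular, for the uniform density on a bounded convex region with $O$ in its interior, it is one if and only if the region is a disc centred at $O$.*

This follows from the two theorems, because $p$ is proportional to $R_0^2$.

## 2- Applications and Earlier Work

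The sweep method was popularized by Gillett and Miller [1]. Foster and Ryan [2] and Ryan et al. [3] selected petals by set-partitioning, and Renaud et al. [4] allowed petals served by two vehicles. Boctor and Renaud [5] studied the general column-circular selection problem and solved its partitioning case by a series of shortest path problems. These works show how to find the best petal solution. Our question is how good that solution is.

Haimovich and Rinnooy Kan [6] showed that tour partitioning is asymptotically optimal when $k/\sqrt n$ tends to $0$ or to infinity, and asked about the range in between. For uniform customers in a square, Mathieu and Zhou [7] showed that it can lose a constant factor there, because vehicles can serve customers cheaply on the way to more distant ones. Nie and Zhou [8] proved the ratio 1.55 for the sweep with large $r$ in the square, and conjectured the ratio $1+\varepsilon$. Theorem 1 proves their conjectured statement for all rotation-invariant densities with bounded support. By Corollary 2.1, among convex regions with an interior depot it holds for the centred disc only, and so not for the square itself. For arbitrary instances, Sitters [9] gives an approximation scheme with running time $n^{O(\log\log n)}$, which does not concern petal solutions.

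Several of our tools are borrowed. Boundary functionals and concentration through smoothness are standard for Euclidean optimization problems [10, 11]. Subtracting a linear term to obtain a superadditive dual quantity is used in stochastic homogenization [12]. The flow energy of Section 4.2 is of the type introduced by Beckmann [13].

The proof of Theorem 1 colours each route by how far it goes. In each annulus we record only the average length, outward flow and load of each colour. We then show that these averages can be reproduced inside a strip of constant width.

## 3- Construction Techniques

From now on all coordinates are multiplied by $L=\sqrt n$. The letter $C$ denotes absolute constants. We ignore the rounding of capacities to integers.

### 3.1- Sectors and petals

Given a constant $M$, let $J$ be the power of two with $L/M\le J<2L/M$. Divide the plane into $J$ *sectors* of angle $\alpha=2\pi/J$. Let $\mathrm{SEC}_M$ be the sum of the optimal costs of the sectors.

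Any $N$ points in an $a\times b$ rectangle have a tour of length at most $C(\sqrt{abN}+a+b)$; see [10]. Cutting this tour into loads of $k$ shows that a set $Z$ in a sector of any angle $\alpha'$ and radius $D$ satisfies
$$\mathrm{opt}(Z)\le CD\big(\sqrt{\alpha'|Z|}+|Z|/k+1\big).\tag{1}$$
The function $\mathrm{opt}$ is monotone and subadditive. By the Cauchy–Schwarz inequality, adding a set $Z$ of customers within distance $D$ of $O$ therefore raises $\mathrm{SEC}_M$ by at most
$$CD\big(\sqrt{|Z|}+|Z|/k+J\big).\tag{2}$$
The same bound with $J=1$ holds for $\mathrm{OPT}$.

**Proposition 1:** *Let $p$ be bounded and $k\ge\kappa L$, with $\kappa,M,r$ fixed. The implied constants below depend only on $f$ and $\kappa$.*

*(a) W.h.p. $\mathrm{OPT}$ is within $o(n)$ of its mean and $\mathrm{SEC}_M$ is within $O(n/M)$ of its mean. The means change by at most such amounts if the customers are replaced by a Poisson process of intensity $f(x/L)$.*

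*(b) W.h.p. $\mathrm{SWP}_r\le \mathrm{SEC}_M+O(Mn/r)$, for all starting customers.*

*(c) If $k=\kappa L$ and $\inf p>0$, then w.h.p. $\mathrm{SEC}_M\le \mathrm{PET}_r+O(rn/M)$.*

**Proof:** (a) Consider the set of samples on which the functional is at most its median, or the set on which it is at least its median. By the bounded-differences inequality, w.h.p. the sample can be moved into either set by changing $n^{3/4}$ customers. By (2) this changes the functional by $o(n)+O(LJ)$. Both functionals are $O(n)$ by (2), so the median may be replaced by the mean. A Poisson sample can be coupled with ours so that they differ in $O(\sqrt n)$ customers on average, and (2) applies again.

(b) W.h.p. every sector holds $O(ML)$ customers, and so costs $O(ML)$ by (1). The sweep makes at most $n/(rk)+1$ cuts. Each cut creates one more part of a sector, and no part costs more than its sector.

(c) W.h.p. every $r$-petal spans an angle $O(r/L)$, and so costs $O(rL)$ by (1). Each of the $J$ boundary rays splits at most one petal of a partition. □

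### 3.2- The local problem

Fix $q$ colours and a Poisson process of customers with constant intensity $\lambda\ge0$. A *system* $\Gamma$ in a square $Q$ consists of finitely many oriented polygonal paths in $Q$, together with an assignment of every customer in $Q$ to a path through it. Each path has a colour and has both ends on the boundary of $Q$. We write:

- $|\Gamma|$ for the total length;
- $u_i(\Gamma)\in\mathbb R^2$ for the sum of the displacements, end minus start, of the paths of colour $i$;
- $m_i(\Gamma)$ for the number of customers assigned to colour $i$.

Put $z(\Gamma)=(u,m)\in\mathbb R^{3q}$. For $y=(a_1,\dots,a_q,b_1,\dots,b_q)$, with $a_i\in\mathbb R^2$, $|a_i|<1$ and $b_i\in\mathbb R$, define
$$F_y(Q)=\min_\Gamma\{|\Gamma|-y\cdot z(\Gamma)\}.$$
A path without customers contributes a non-negative amount. We may discard such paths and straighten the others between their customers, so the minimum is attained. We fix a measurable choice of minimizer in which every path has a customer. If $Q$ has side $\ell$ and holds $N$ customers, then $|F_y(Q)|\le C(\ell\sqrt N+\ell)+|b|N$.

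Let $Q_\ell$ be a square of side $\ell$, where all sides are powers of two. Cutting a system along a grid gives systems in the subsquares $Q'$. Hence $F_y(Q_\ell)\ge\sum F_y(Q')$, and $\mathbb E F_y(Q_\ell)/\ell^2$ increases to a finite limit $g(y)$. The function $g$ is concave. Moreover,
$$\mathbb E\,\big|F_y(Q_\ell)/\ell^2-g(y)\big|\to0.\tag{3}$$
Indeed, the law of large numbers applied to subsquares of a large fixed side shows that the negative part of this difference tends to zero in mean. The positive part has no larger mean, because $\mathbb EF_y(Q_\ell)\le g(y)\ell^2$.

For $a\in(-1,1)^q$, write $g(a,b)$ for the value of $g$ at the vertical vectors $(0,a_i)$ and the numbers $b_i$. A triple $(c,\sigma,m)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$ is *admissible* if
$$c-a\cdot\sigma-b\cdot m\ge g(a,b)\quad\text{for all }a\in(-1,1)^q,\ b\in\mathbb R^q.\tag{4}$$
Its entries stand for length, upward flow and load per unit area. The next proposition shows that actual routes have admissible averages.

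**Proposition 2:** *Let $G=\{x_0<\rho<x_1,\ \theta\in I\}$, where $x_0>0$ and $I$ is an open interval or the whole circle, and let $U\to\infty$. Suppose the customers in $UG$ are Poisson with intensity $\lambda$, and are served by coloured oriented polygonal paths with no end in $UG$. Inside $UG$, let $\Lambda$ be the length of the paths, $d_i$ the net increase of $\rho$ along colour $i$, and $m_i$ the load of colour $i$. If $\mathbb E\Lambda=O(U^2)$, then for each $(a,b)$,*
$$\mathbb E(\Lambda-a\cdot d-b\cdot m)\ge (g(a,b)-o(1))\,\mathrm{area}(UG).$$

**Proof:** Fix $\ell$. Cut $UG$ into rings of thickness $\ell+o(1)$, and fill the rings with disjoint squares of side $\ell$, each with its vertical axis on a ray from $O$. The squares cover all but a fraction $o(1)$ of the area. In each square the paths form a system, and their radial and vertical displacements differ by $O(\ell/U)$ times their length. Outside the squares, $\Lambda-a\cdot d$ receives a non-negative contribution, and the expected number of customers is $o(U^2)$. Sum over the squares, let $U\to\infty$, and then let $\ell\to\infty$. □

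### 3.3- Reproducing the averages in a narrow block

For a signed measure $\mu$ of total mass zero, let $\|\mu\|$ be the supremum of $\int\phi\,d\mu$ over 1-Lipschitz functions $\phi$. Suppose $\mu$ consists of finitely many integer atoms. By duality and integrality for the transportation problem, $\|\mu\|$ is then the least total length of segments matching its negative units to its positive units.

Let $\partial_i\Gamma$ place mass $+1$ at the end and $-1$ at the start of each path of colour $i$. For $u\in\mathbb R^2$, let $\partial(u,Q)$ be the measure on the boundary of $Q$ given by $\phi\mapsto\int_Q u\cdot\nabla\phi$. It is the boundary of a uniform flow $u$.

At a point $y$ where $g$ is differentiable, put
$$\bar z=(\bar u,\bar m)=-\nabla g(y),\qquad \bar c=g(y)+y\cdot\bar z .$$
We call $(\bar c,\bar u,\bar m)$ a *state*.

**Proposition 3:** *Let $g$ be differentiable at $y$, and let $\Gamma$ be the minimizer for $F_y(Q_\ell)$. As $\ell\to\infty$,*
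$$\mathbb E|\Gamma|=(\bar c+o(1))\ell^2,\qquad \mathbb E\,m_i(\Gamma)=(\bar m_i+o(1))\ell^2,\qquad \mathbb E\,\|\partial_i\Gamma-\partial(\bar u_i,Q_\ell)\|=o(\ell^2).$$

**Proof:** Cut $\Gamma$ into systems $\Gamma'$ in subsquares $Q'$ of side $s\le\ell$. Put $\Delta'=|\Gamma'|-y\cdot z(\Gamma')-F_y(Q')\ge0$. Then
$$\mathbb E\sum\Delta'=\mathbb EF_y(Q_\ell)-\sum\mathbb EF_y(Q')\le\big(g(y)-\mathbb EF_y(Q_s)/s^2\big)\ell^2 .$$
For a coordinate vector $e$ and small $t>0$, use $\Gamma'$ as a candidate for $F_{y\pm te}(Q')$. This gives
$$\pm t\,e\cdot z(\Gamma')\le F_y(Q')-F_{y\pm te}(Q')+\Delta'.$$
On the other hand, $g(y)-g(y\pm te)=\pm t\,e\cdot\bar z+o(t)$. Apply (3) at $y$ and $y\pm te$, taking first $t$ small and then $s$ large. We obtain
$$\mathbb E\sum_{Q'}|z(\Gamma')-\bar z s^2|\le\epsilon_s\ell^2\quad\text{for all }\ell\ge s,\qquad\text{where }\epsilon_s\to0.\tag{5}$$
The case $s=\ell$ gives the claim on the loads. Since $|\Gamma|=F_y(Q_\ell)+y\cdot z(\Gamma)$, it also gives the claim on the length.

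Let $K$ be the number of paths. Each path has a customer within $\sqrt\ell$ of the boundary, or has length at least $\sqrt\ell$. Thus $\mathbb EK=O(\ell^{3/2})$.

Given a 1-Lipschitz $\phi$, let $\tilde\phi$ be its convolution with a smooth kernel of radius $s^2$. Then $|\phi-\tilde\phi|\le s^2$ and $|\nabla\tilde\phi|\le1$, and $\nabla\tilde\phi$ varies by at most $C/s$ on each $Q'$. Integrating $\nabla\tilde\phi$ along the paths and over $Q_\ell$ gives
$$\|\partial_i\Gamma-\partial(\bar u_i,Q_\ell)\|\le\sum_{Q'}|u_i(\Gamma')-\bar u_is^2|+\frac Cs\big(|\Gamma|+|\bar u_i|\ell^2\big)+s^2\big(2K+4\ell|\bar u_i|\big).$$
Take expectations and use (5). Let $\ell\to\infty$, and then $s\to\infty$. □

**Proposition 4:** *Let $(c,\sigma,m)$ be admissible and $\xi>0$. There is $W_0$ such that the following holds for all $W\ge W_0$, $H\ge W^2$, $\tau\in\mathbb R$ and integers $\nu_i\ge1$. The Poisson customers in the parallelogram*
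$$\{(x+\tau v,\,v):0\le x\le W,\ 0\le v\le H\}$$
*can be served by paths from the midpoint of its bottom side to the midpoint of its top side, exactly $\nu_i$ of them of colour $i$. The expected load of colour $i$ is at most $(m_i+\xi)WH$, and the expected total length is at most*
$$\sqrt{1+\tau^2}\,\Big[(c+\xi)WH+H\sum_i|\nu_i-\sigma_iW|\Big].$$

**Proof:** *Step 1: mixing states.* For each state keep only the triple $(\bar c,\bar\sigma,\bar m)$, where $\bar\sigma_i$ is the vertical component of $\bar u_i$. Let $\mathcal K$ be the closure of the sum of the convex hull of these triples and the cone $\{(\gamma,v,0):\gamma\ge\sum|v_i|\}$. We claim that $(c,\sigma,m)\in\mathcal K$.

Otherwise some linear function $\gamma_0c'-a\cdot\sigma'-b\cdot m'$ has a value at $(c,\sigma,m)$ strictly below its infimum on $\mathcal K$. The cone forces $\gamma_0\ge\max|a_i|$. Since $c'\ge0$ on $\mathcal K$, we may raise $\gamma_0$ slightly and then normalize, so that $\gamma_0=1>\max|a_i|$. A finite concave function is differentiable on a dense set, with locally bounded gradients. So there are states, taken at points approaching $((0,a_i)_i,b)$, at which our linear function tends to $g(a,b)$. This contradicts (4).

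Hence, for any $\xi'>0$, there are finitely many states $(c^h,u^h,m^h)$ and positive weights $w_h$ of sum 1 with
$$\sum_hw_hc^h+\sum_i\Big|\sigma_i-\sum_hw_h\sigma_i^h\Big|\le c+\xi',\qquad \sum_hw_hm^h_i\le m_i+\xi'.\tag{6}$$
Fix $\ell\ge1/\xi'$ so large that, for these states, all errors in Proposition 3 are at most $\xi'\ell^2$.

*Step 2: tiling.* Let $\tau=0$. Place adjacent vertical bands in the rectangle, band $h$ having width $\ell\lfloor w_hW/\ell\rfloor$ and height $2\ell\lfloor H/2\ell\rfloor$. Tile them with squares of side $\ell$. In the odd rows of band $h$, use the minimizer belonging to state $h$. In the even rows use its mirror image: reflect the customers in the vertical axis of the square, minimize, and reflect back. This reverses the horizontal part of $u^h_i$ and keeps the vertical part.

Add up the measures $\partial(\cdot,Q)$ of these uniform flows for colour $i$. Below, implied constants depend on the chosen states.

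- The horizontal parts cancel except on the sides of the bands, where they alternate in sign from row to row. Their total norm is $O(\ell H)$.
- The vertical parts cancel except on the tops and bottoms of the bands. What remains can be moved to the two midpoints at cost $O(W^2)$. The mass at the top midpoint is then $W\sum_hw_h\sigma_i^h+O(\ell)$, and the mass at the bottom midpoint is its opposite.

Let $\mu_i$ be the measure $\nu_i(\delta_{\rm top}-\delta_{\rm bottom})$ minus the sum of $\partial_i\Gamma$ over all squares. By Proposition 3,
$$\mathbb E\|\mu_i\|\le\xi'WH+H\Big|\nu_i-W\sum_hw_h\sigma_i^h\Big|+O(\ell H+W^2).$$
The atoms of $\mu_i$ are integers. So we can add oriented segments of colour $i$ and total length $\|\mu_i\|$, after which colour $i$ is a flow of value $\nu_i$ from the bottom midpoint to the top midpoint.

*Step 3: connecting.* In every colour, add the boundary of each square as a closed path, subdivided at the ends of the paths in it. Join the grid to the bottom midpoint by two opposite segments. Serve the customers outside the bands by one closed path of the first colour through the bottom midpoint. These additions have expected length at most $4q\xi'WH+O(\ell H)$, and expected load $O(\ell H)$.

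Each colour now forms a connected directed graph. Add $\nu_i$ dummy arcs from top to bottom, take an Euler circuit, and delete the dummy arcs. This leaves the required $\nu_i$ paths. The bounds follow from (6), if $\xi'$ is small and $W_0$ is large.

*Step 4: shearing.* For general $\tau$, undo the shear, which preserves the Poisson law. Use the construction above or its mirror image, each with probability $1/2$, and shear back. A segment $(x,v)$ then has average length
$$\tfrac12\big(|(x+\tau v,v)|+|(-x+\tau v,v)|\big)\le\sqrt{x^2+v^2+\tau^2v^2}\le\sqrt{1+\tau^2}\,|(x,v)|.\qquad□$$

**Stacking blocks.** We shall apply Proposition 4 along a *lane*. This is a sector, possibly bent, taken between two radii of order $L$. Its width stays bounded as $n\to\infty$. Cut the lane into pieces by circles at a constant spacing that exceeds the square of its largest width by at least one.

In both applications each piece is uniformly within $o(1)$ of a parallelogram, so it contains a parallelogram covering all but $o(1)$ of its area. Apply Proposition 4 there, join consecutive midpoints, and insert each omitted customer by a detour of length $O(1)$. A bounded number of incomplete pieces are crossed directly, with their customers inserted in the same way. Per lane, these repairs have expected length $o(L)$ and expected load $o(L)$.

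The paths of colour $i$ are concatenated into $\nu_i$ *strands*. At each piece, give the most loaded new path to the least loaded strand, the second to the second, and so on. Adding two oppositely ordered sequences gives a range no larger than the greater of their two ranges. So the loads of strands of one colour differ by at most the largest number of customers in a piece. W.h.p. this is $o(L)$ in all lanes.

## 4- Classification of the Densities

### 4.1- Rotation-invariant densities

We show the capacity as an argument where needed.

**Proposition 5:** *Let $f$ be rotation-invariant, $\kappa\ge\kappa_->0$ and $0<\eta<1$. For all sufficiently large $M$,*
$$\limsup_n\frac{\mathbb E\,\mathrm{SEC}_M(\kappa L)}{n}\le\liminf_n\frac{\mathbb E\,\mathrm{OPT}((1+\eta)\kappa L)}{n}+O(\eta),$$
*where the implied constant depends only on $f$ and $\kappa_-$.*

**Proof:** *Step 1: a step density.* Choose $t_0>0$ and then $h\le\eta t_0$, and put $t_j=t_0+jh$, with $t_q=R$. Let $\lambda_j$ be the mean of $f$ on the annulus $t_{j-1}<\rho<t_j$. This annulus has area $A_j=2\pi\bar t_jh$, where $\bar t_j$ is its middle radius.

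We choose $t_0$ and $h$ so small that $f$ is within $\eta^2$ in $L^1$ of the function equal to $0$ for $\rho\le t_0$ and to $\lambda_j$ on annulus $j$. By Proposition 1(a) and (2), we may work with a Poisson process having this step intensity, scaled by $L$. The price is $O(\eta n)+O(n/M)$.

*Step 2: averages of an optimal solution.* Take an optimal solution for capacity $(1+\eta)\kappa L$. After merging routes, at most one is half full or less, so the expected number of routes is $O(L)$.

Give a route colour $i$ if its farthest point has radius in $(t_{i-1}L,t_iL]$. From that point add a radial spur, out and back, to radius $t_iL$. Split the route at the tip of the spur into two paths, both oriented away from the depot. The spurs add expected length $O(\eta n)$.

Pass to a subsequence realizing the lower limit, along which the following expectations converge:

- the number of routes of colour $i$, divided by $L$, to $\beta_i$;
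- the length in annulus $j$, divided by $A_jn$, to $c_j$;
- the load of colour $i$ in annulus $j$, divided by $A_jn$, to $m_{ij}$.

Only the colours $i\ge j$ enter annulus $j$, and each of their paths has net radial displacement $hL$ there. Put $\sigma_{ij}=2\beta_ih/A_j=\beta_i/(\pi\bar t_j)$. By Proposition 2, the triple $(c_j,(\sigma_{ij})_{i\ge j},(m_{ij})_{i\ge j})$ is admissible for intensity $\lambda_j$. Also $\sum\beta_i=O(1)$, and
$$2t_0\sum_i\beta_i+\sum_jA_jc_j\le\liminf\frac{\mathbb E\,\mathrm{OPT}}n+O(\eta),\qquad \sum_{j\le i}A_jm_{ij}\le(1+\eta)\kappa\beta_i.\tag{7}$$

*Step 3: a solution in one sector.* This step applies to all large $n$. Choose $\xi\le\eta$ with $\pi R^2\xi\le\kappa\eta/(2q)$, and put
$$\nu_i=2\big\lceil\big((1+\eta)\beta_i+\eta/q\big)L/J\big\rceil .$$
We build $\nu_i$ strands of colour $i$. They go straight from $O$ to radius $t_0L$, and then through annuli $1,\dots,i$ by stacking blocks with $\tau=0$. In annulus $j$ we use the triple found in Step 2. The widths exceed $\pi Mt_0-o(1)$, so Proposition 4 applies when $M$ is large. The strands of one colour end at the same point, and we pair them into $\nu_i/2$ routes.

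A block at radius $\rho$ in annulus $j$ has width $W=2\pi\rho/J+o(1)$, and $\rho/(\bar t_jL)=1+O(\eta)$. Hence
$$\sum_{i\ge j}|\nu_i-\sigma_{ij}W|\le O(\eta)L/J+2q+o(1).$$
Sum the lengths over all blocks and all $J$ sectors, and add the straight parts. The expected total is at most
$$n\Big(2t_0\sum_i\beta_i+\sum_jA_jc_j+O(\eta)+O(q/M)+o(1)\Big).\tag{8}$$

It remains to check the capacities. By (7), the expected load of colour $i$ in one sector is at most
$$\big((1+\eta)\kappa\beta_i+\kappa\eta/(2q)+o(1)\big)\,n/J.$$
Its routes have total capacity at least $((1+\eta)\kappa\beta_i+\kappa\eta/q)\,n/J$. The margin is of order $L$. The load is a sum of $O(L)$ independent terms with bounded variances, and it is shared among the strands evenly up to $o(L)$. By Chebyshev's inequality, all routes of the sector are feasible with probability $1-o(1)$.

When they are not, use (1). That bound has second moment $O(L^2)$, so this event adds only $o(L)$ to the expected cost of the sector. Now (7) and (8) give the result for large $M$. □

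**Proof of Theorem 1:** Let $\mathrm{TSP}$ be the length of a shortest tour of the customers, and let $\mathrm{RAD}$ be $2/k$ times the sum of their distances to $O$. Then $\mathrm{OPT}\ge\max(\mathrm{TSP},\mathrm{RAD})$ by [6]. W.h.p. $\mathrm{TSP}$ is of order $n$ by the Beardwood–Halton–Hammersley theorem [14], and $\mathrm{RAD}$ is of order $nL/k$ by the law of large numbers. Theorem 6 of [8], valid for every set of customers and every capacity, gives
$$\mathrm{SWP}_r\le(1+1/r)\big(\mathrm{TSP}+\mathrm{RAD}+3\pi RL\lceil n/(rk)\rceil\big).$$
The last term is $O(\mathrm{RAD}/r)+O(L)$. So there are $0<\kappa_-<\kappa_+$ such that the theorem holds for all large $r$ whenever $k\le\kappa_-L$ or $k\ge\kappa_+L$.

In the remaining range, $\mathrm{OPT}$ is at least a fixed multiple of $n$ w.h.p. Cover $[\kappa_-,\kappa_+]$ by finitely many intervals $[\kappa,(1+\eta)\kappa]$. Take $M\ge1/\eta$ large enough for Proposition 5 on all of them. Both $\mathrm{SEC}_M$ and $\mathrm{OPT}$ are non-increasing in the capacity. Thus Propositions 1(a), 1(b) and 5 give, w.h.p. and for all $k$ in the range,
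$$\mathrm{SWP}_r\le\mathrm{OPT}+O(\eta n)+O(Mn/r).$$
Choose $\eta$ small, and then $r_0=\lceil M/\eta\rceil$ or larger. □

### 4.2- Non-uniform angular densities

Assume the hypotheses of Theorem 2, which imply $\min p>0$. Near the depot, some sectors carry more vehicles than others. We improve every petal solution by bending the sectors there and changing their widths.

Use the local problem with one colour and $\lambda=f(O)$. Then $g(a,b)=g(a,0)-\lambda b$. Define
$$\psi(s)=\sup_{|a|<1}\{g(a,0)+as\}.$$
The triple $(\psi(s),s,\lambda)$ is admissible. Reversing all orientations shows that $g(a,0)$ is even, so for $s\ge0$ the supremum may be taken over $a\ge0$.

Let $\varphi\ge0$ be a $C^1$ function with compact support in an interval $(0,T)$, and let $\zeta$ be a $C^1$ function on the circle. For small $t$, put
$$\omega=1+t\varphi(x)\zeta'(\theta),\qquad \tau=tx\varphi'(x)\zeta(\theta),$$
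$$\mathcal E(t)=\int_0^T\!\!\int_0^{2\pi}\sqrt{1+\tau^2}\;x\omega\,\psi\Big(\frac{2p(\theta)}{x\omega}\Big)\,d\theta\,dx .$$

**Proposition 6:** *There are $T,\varphi,\zeta$ and $t>0$ such that $\frac12\le\omega\le\frac32$ and $\mathcal E(t)<\mathcal E(0)$.*

**Proof:** Since $g(a,0)\ge0$, we have $\psi(s)\ge s$. Next, divide a large square into vertical strips of width about $1/s$, and run one path up each strip, visiting its customers in order of height. This system shows that $\psi(s)\le s+\lambda/s$ for $s>0$. Hence $\psi$ is finite, convex and 1-Lipschitz. Also $\psi(0)\ge\mathbb EF_0(Q_1)>0$.

Let $P(s)=\psi(s)-s\psi'(s)$, with the right derivative. It is non-increasing, lies in $[0,\psi(0)]$, and tends to $\psi(0)$ as $s\to0$. Convexity gives
$$\psi'(s)\ge\frac{\psi(s)-\psi(s/2)}{s/2}\ge1-\frac{4\lambda}{s^2},$$
so $P(s)\le5\lambda/s$. In particular $P$ is not constant.

Let $p_1<p_2$ be two values of $p$. If $P(2p_1/x)=P(2p_2/x)$ for almost all $x>0$, the monotone function $P$ would be constant. So we can choose $T$ and $\varphi$ such that
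$$B(\theta)=\int\varphi(x)P\big(2p(\theta)/x\big)\,x\,dx$$
is not constant. The function $B$ is continuous. Let $\zeta'$ be the mean of $B$ minus $B$.

The derivative of $x\omega\,\psi(2p/(x\omega))$ at $\omega=1$ is $xP(2p/x)$ for almost all $(x,\theta)$, and its difference quotients are bounded. Moreover $\sqrt{1+\tau^2}=1+O(t^2)$. Therefore $\mathcal E'(0)=\int\zeta'B\,d\theta<0$. □

The next proposition frees some capacity in the outer part of a sector, using nearly the least possible number of vehicles. The *hub* of a circle about $O$ is its point on the bisector of the sector.

**Proposition 7:** *Fix $\kappa$, $M$ and $0<\delta\le\frac14$. Let $k=\kappa L$, and let $\rho_1$ be a fixed positive multiple of $L$. Let the customers be Poisson with bounded intensity in the disc of radius $RL$. W.h.p. the following holds in every sector.*

*Let $V$ be the set of its customers beyond radius $\rho_1$, let $N_0=\lceil|V|/k\rceil$, and let $\Lambda$ be the length beyond that radius of an optimal solution of the sector. Then $V$ can be served by at most $(1+2\delta)N_0+1$ closed walks through the hub at radius $\rho_1$. Each has load at most $(1-\delta)k$, and their total length is at most $\Lambda+2RL(2\delta N_0+1)+o(L)$.*

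**Proof:** Draw the circles of radii $\rho_1+jL^{3/4}$, $j\ge0$. By Chernoff bounds and (1), w.h.p. in every sector:

- the optimal solution has length $O(L)$;
- each band between consecutive circles holds at most $B=O(L^{3/4})$ customers;
- only $O(\sqrt L)$ customers lie within $\sqrt L$ of any one circle.

An edge meeting a circle has an end within $\sqrt L$ of it or has length at least $\sqrt L$. So each circle is met $O(\sqrt L)$ times. Cut the routes at the circles, join every cut end to the hub of its circle, and discard everything inside radius $\rho_1$. The sector has bounded width, so this adds length $O(L^{3/4})$.

A route traverses each band an even number of times. Hence its pieces in one band form a closed walk through the lower hub, which also visits the upper hub if the route goes further. Call this walk a *layer*. Any closed walk through the lower hub can absorb the layer at no cost.

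At least $N_0$ routes go beyond radius $\rho_1$. Keep $N_0$ routes that reach the highest bands. Give the layers of the other routes, one at a time, to the least loaded kept route. All loads are then at most $k+B$.

From each kept route remove its layers band by band, starting from the top, until its load is at most $(1-\delta)k$. This removes at most $\delta k+2B$ customers from each. Give the removed layers to new walks that run along the bisector to the last hub and back. Each new walk except the last can be filled to a load between $(1-\delta)k-B$ and $(1-\delta)k$. For large $n$, at most $2\delta N_0+1$ new walks are needed, and each adds length at most $2RL$. □

**Proof of Theorem 2:** Fix the data of Proposition 6, and put $\gamma=\mathcal E(0)-\mathcal E(t)>0$ and $U=L/\kappa=n/k$. Call the disc of radius $TU$ about $O$ the *core*. We use two auxiliary numbers $x_0,\xi>0$, where $x_0$ lies below the support of $\varphi$.

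A quantity is *small* if it can be made less than any prescribed multiple of $U^2$ by taking, in this order, $x_0$ small, $\xi$ small, $\kappa$ large, $M$ large and $n$ large. Only the last two choices will depend on $r$.

*Step 1: constant intensity in the core.* Pass to Poisson customers by Proposition 1(a), and replace the intensity in the core by $\lambda$. Since $f$ is continuous at $O$, the expected number of customers added or removed is $U^2$ times a factor that tends to zero as $\kappa\to\infty$. By (2), with $D=TU$, the means of $\mathrm{OPT}$ and $\mathrm{SEC}_M$ change by small amounts.

Take optimal solutions of the sectors, and let $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ be their total lengths inside and outside the core.

*Step 2: the cost of straight sectors.* A sector in direction $\theta$ has on average $(p(\theta)-O(\kappa^{-2})+o(1))\,\alpha n$ customers outside the core. So the expected number of its routes that leave the core is at least $(p(\theta)-O(\kappa^{-2})+o(1))\,\alpha U$. Split each such route at its farthest point and orient both halves away from the depot. Orient the other routes arbitrarily; they have zero net radial displacement in every annulus.

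Partition $\{x_0<x<T\}$ into polar rectangles $G$ of diameter at most $\xi$, with dyadic angular intervals. For large $n$ these intervals are unions of sectors. Proposition 2 shows that, for any $a\in[0,1)$, the expected length in $UG$ is at least
$$U^2\iint_G\big(g(a,0)\,x+2a\,p(\theta)-O(\kappa^{-2})\big)\,d\theta\,dx-o(U^2).$$
In each $G$, choose $a$ to attain $\psi(2p(\theta)/x)$ within $\xi$ at one point of $G$. The function $2p(\theta)/x$ is uniformly continuous for $x\ge x_0$, and the integrand of $\mathcal E(0)$ is bounded. Summing over the rectangles gives
$$\mathbb E\Lambda_{\rm in}\ge\mathcal E(0)U^2-\text{small}.\tag{9}$$

*Step 3: the cost of bent sectors.* Put $\delta=2\lambda T^2/(\kappa^2\min p)$, and apply Proposition 7 with $\rho_1=TU$. After adding empty walks, w.h.p. every sector, in direction $\theta$, has exactly
$$N=\lceil(1+2\delta)p(\theta)\alpha U\rceil+3$$
outer walks. Over all sectors their length is at most $\Lambda_{\rm out}+O(\delta UL+JL)+o(n)$. The excess is small, because $\delta UL=O(U^2/\kappa)$.

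At radius $xU$, move each boundary ray of a sector from angle $\theta$ to angle $\theta+t\varphi(x)\zeta(\theta)$. The bent sectors partition the core, and they coincide with the original sectors at radii $x_0U$ and $TU$. At radius $xU$, a bent sector has width $\alpha Ux\omega+o(1)$ and shear $\tau+o(1)$.

Between those two radii, build $\nu=2N$ strands in each bent sector by stacking blocks. In each block use the triple $(\psi(s),s,\lambda)$, where $s$ is $2p(\theta)/(x\omega)$ rounded to a multiple of $\xi$. Only finitely many triples occur, so Proposition 4 applies to all blocks once $M$ is large. We have $\nu=(2p(\theta)+O(\kappa^{-2}))\,\alpha U+O(1)$, and $\psi$ is 1-Lipschitz. The bounds of Proposition 4 thus add up to a Riemann sum, and the strands have expected total length at most $\mathcal E(t)U^2+\text{small}$.

Join the strands directly to $O$, and serve the customers within radius $x_0U$ by separate routes. By (1), the expected cost of both operations is small.

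Finally, attach two strands to each outer walk. W.h.p. every bent sector has at most $\lambda\alpha T^2U^2$ customers in the core. Since $U=k/\kappa^2$, each pair of strands has load at most
$$\lambda T^2U/\min p+o(L)=\delta k/2+o(k).$$
So w.h.p. all routes are feasible. By (1), the complementary event adds $o(n)$ to the mean optimum. We obtain
$$\mathbb E\,\mathrm{OPT}\le\mathbb E\Lambda_{\rm out}+\mathcal E(t)U^2+\text{small}.\tag{10}$$

*Step 4: conclusion.* By (9) and (10), $\mathbb E\,\mathrm{SEC}_M-\mathbb E\,\mathrm{OPT}\ge\gamma U^2-\text{small}$. Fix $x_0$, $\xi$ and $\kappa\ge\kappa_0$, and then take $M$ large in terms of $\kappa$ and $r$. Propositions 1(a) and 1(c) give
$$\mathrm{PET}_r-\mathrm{OPT}\ge\gamma U^2/2=\gamma n/(2\kappa^2)\quad\text{w.h.p.}$$
By (1), $\mathrm{OPT}=O(n)$ uniformly for $\kappa\ge1$, and the theorem follows. □

## 5- The Number of Sub-problems and the Remaining Cases

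The exact method of [5] solves one column-interval sub-problem for each of several places at which the circular order can be cut. Proposition 1(b) and the bound quoted from [8] hold for all starting customers at once. Under the hypotheses of Theorem 1, therefore, w.h.p. any single sub-problem already has value at most $(1+\varepsilon)\mathrm{OPT}$. For fixed $r$, each petal can be routed within a factor $1+1/r$ in polynomial time [8, Lemma 7]. So for these densities the sweep algorithm of [8] is w.h.p. a polynomial-time $(1+\varepsilon)$-approximation. Under the hypotheses of Theorem 2, solving all the sub-problems exactly still leaves a constant gap.

Three questions are not settled here. The proof of Theorem 1 gives no explicit bound on $r_0$. Theorem 2 covers only sufficiently large $\kappa$. Densities that have a constant angular marginal but are not rotation-invariant are covered by neither theorem.
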